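# When Sharper Answers Slow Knowledge Creation: Scaling Laws for an Archive Fed by AI Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

When users post only what an AI gets wrong, the public archive on which the AI relies becomes a record of its failures. We determine how fast such an archive learns when the AI is Bayesian and users can verify answers. Suppose that full disclosure would give error $O(t^{-b})$ after $t$ problems, with $0<b<1$. If the distribution of questions is known and the answer set is finite, private diversion preserves this exponent. Otherwise, the way answers are generated matters. Over domains whose learning curve is robust to selective recording, the worst-case exponent is exactly $1/(1/b+k-1)$ when the AI takes $k$ independent tries. Always giving the best guess can stop learning altogether. In a steady state with depreciation, the elasticity of public resolution adds one more term to the denominator. Logging a private solution whenever a first try would have missed it removes the term $k-1$. At a fixed resolution probability, this rule minimizes the worst-case sum of error and disclosure rate over these domains, up to a constant factor. Logging cannot in general remove the term due to contributor exit.

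## 1 Introduction

An AI that answers questions in private also determines which questions become public. Consider a help desk whose standard fix works for one common configuration and fails for many rare ones. Nobody has documented how to recognize the common configuration. An assistant that always recommends the standard fix gives each user the best available advice. But only the exceptions generate tickets. The archive fills with exceptions, no two alike, and never records the ordinary case from which they differ.

Sun (2026) shows that AI can reduce archive creation through a flow margin, as fewer questions are posted, and a resolution margin, as contributors leave. His archive is a scalar stock, and the AI's ability is an assumed function of that stock. This leaves open whether an archive with fewer records knows less, since the missing records concern problems that the AI could already solve. He also leaves open how to balance the gains from logging private solutions against the costs of disclosure.

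We address both questions in a model where records have content. The AI forms a posterior from the public history and uses it to generate answers. Users post the problems on which it fails. We measure the archive by its *knowledge gap*, the error of the best predictor that can be built from it. The benchmark is a domain whose gap would be $O(t^{-b})$ if all of the first $t$ solutions were published.

We obtain three sets of results. The first concerns the flow margin. If the distribution of questions is known and the answer set is finite, diversion costs at most a logarithmic factor relative to this benchmark, for every prior. When the distribution of questions is unknown, the outcome depends on the *sharpness* $k$ of the AI's answers, such as the number of independent tries. Over domains whose learning curve is robust to selective recording, the worst-case gap is $t^{-1/(1/b+k-1)+o(1)}$. One calibrated try therefore keeps the exponent $b$, even though the posted share of problems tends to zero. Every additional try helps the current user and lowers the worst-case exponent.

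The second adds depreciation at rate $\lambda$ and contributor exit. Suppose the probability that a failed problem gets a public answer has elasticity $\xi$ with respect to the flow of failures. Over the same domains, the worst-case steady-state failure rate is $\lambda^{\gamma+o(1)}$ as $\lambda\to0$, where

$$
\frac1\gamma=\underbrace{\frac1b}_{\text{domain}}+\underbrace{(k-1)}_{\text{flow margin}}+\underbrace{\xi}_{\text{resolution margin}}. \tag{1}
$$

The third concerns policy. Logging a private solution whenever a calibrated first try would have missed it removes the middle term without degrading any answer. At a fixed resolution probability, its worst-case sum of gap and disclosure rate over these domains has order $(\ln T/T)^b$ at horizon $T$. No method of selecting records has a better worst-case order, even with hindsight. Uniform logging can be polynomially worse, and even full logging cannot in general remove the last term of (1).

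Section 2 presents the model. Sections 3 and 4 study the two margins, and Section 5 studies logging. Section 6 discusses scope and earlier work. The appendices contain the proofs.

## 2 Model

### 2.1 Domain and users

A *domain* consists of a prior over a state $\omega$ and, for each state, a distribution $P_\omega$ over problems $z=(x,y)$. Here $x$ is a question and $y$ is its answer. The answer set is countable, the other spaces are standard Borel, and all maps are measurable. One user arrives in each period $t=1,2,\dots$ with a problem $Z_t$. Given $\omega$, problems are independent draws from $P_\omega$.

Each problem is either recorded together with its answer or leaves no trace. The public history $\mathcal F_t$ lists the records through period $t$ and their dates. Let $Z=(X,Y)$ be a further draw from $P_\omega$, and define

$$
p_t(y\mid x)=\Pr(Y=y\mid X=x,\mathcal F_t),\qquad
\epsilon_t=\mathbb E\big[1-\max_y p_t(y\mid X)\big].
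$$

The posterior accounts for how records were selected and for periods without a record. The *knowledge gap* $\epsilon_t$ is nonincreasing. We write $\epsilon_t^*$ for the gap under full disclosure, when every problem is recorded, so that $\epsilon_t\ge\epsilon_t^*$.

### 2.2 Private resolution

The user first consults the AI and can tell whether a proposed answer is correct. A *decoder* $W(p,y)$ gives the probability that this private attempt fails when the posterior is $p$ and the correct answer is $y$. The failure rate is $f_t=\mathbb E\,W(p_t(\cdot\mid X),Y)$.

**Definition 1 (Sharpness).** A decoder has sharpness $k\in[1,\infty)$ if there are constants $0<\underline w\le1\le\bar w$ such that, for all $p$ and $y$,

$$
\underline w\,(1-p(y))^k\le W(p,y)\le\bar w\,(1-p(y))^k .
$$

An AI that draws $k$ independent answers from its posterior has $W=(1-p(y))^k$. We call the case $k=1$ a *calibrated try*.

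With $M<\infty$ answers, one draw at temperature $1/k$, with probabilities proportional to $p(y)^k$, also has sharpness $k$. Indeed, $\sum_{y'\ne y}p(y')^k$ lies between $M^{1-k}(1-p(y))^k$ and $(1-p(y))^k$, while the normalizing sum lies in $[M^{1-k},1]$. We also consider the *best-guess* decoder, which returns a posterior mode, with ties broken in a fixed order.

The best guess has $f_t=\epsilon_t$. A decoder of sharpness $k$ has

$$
2^{-k}\underline w\,\epsilon_t\le f_t\le2\bar w\,\epsilon_t. \tag{2}
$$

The first inequality holds because an answer other than the mode has probability at most $1/2$. The second follows from $\sum_y p(y)(1-p(y))\le2(1-\max_y p(y))$.

### 2.3 Posting and knowledge accumulation

After a failure, the problem is posted and publicly resolved with probability $\rho\in(0,1]$. This is the product of the escalation and resolution probabilities in Sun (2026). We hold it fixed except in the steady-state analysis.

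Let $r_t(x,y)$ be the probability, given $\mathcal F_t$, that problem $(x,y)$ is recorded if it arrives in period $t+1$. Without logging,

$$
r_t(x,y)=\rho\,W(p_t(\cdot\mid x),y).
$$

Expected archive size then satisfies $K_{t+1}=K_t+\rho f_t$. Logging adds some privately solved problems to the record.

Throughout, $b\in(0,1)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the exponents and constants in the hypotheses. They do not depend on time, on $\lambda$, or, unless stated, on $\rho$.

### 2.4 Learning from selected records

A learning curve under full disclosure does not by itself restrict learning from failures. For example, questions whose answers are certain might spell out $\omega$ in their wording. Such questions are never posted. We therefore use a condition saying that a selected archive teaches the kinds of problems that it collects.

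A *screening* of $n$ problems is a process with filtration $(\mathcal H_s)_{s=0}^n$, where $\omega$ is $\mathcal H_0$-measurable. Given $\mathcal H_{s-1}$, problem $s$ is drawn from $P_\omega$ and kept with probability $v_s(z)$. The function $v_s$ is $\mathcal H_{s-1}$-measurable, and the draw and the decision are $\mathcal H_s$-measurable. Let $L$ be the list of kept problems. A *learner* maps such lists to functions from questions to answers.

**Assumption 1 (Robust learning curve).** There is a constant $A$ such that, for each $m\ge1$, some learner $\mathcal A_m$ satisfies

$$
\mathbb E\Big[\min_{s\le n}v_s(Z)\cdot\mathbf 1\{\mathcal A_m(L)(X)\ne Y\}\Big]\le A\,m^{-b}
$$

for every screening of $n\ge m$ problems. The expectation includes $\omega$, and $Z$ is a fresh draw from $P_\omega$.

Taking $v_s\equiv1$ gives $\epsilon_n^*\le An^{-b}$. The assumption asks for no accuracy on problems that the screening excludes. It holds under two standard explanations of power-law learning curves.

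**Lemma 1 (Domains with robust learning curves).** *Suppose $y=h_\omega(x)$. Each of the following implies Assumption 1, where $B$ is a constant.*

*(a) Answers are binary and $h_\omega$ belongs to a known class $H$. For every $\omega$ and $\delta\in(0,1]$, the class is covered by at most $\exp(B\delta^{-(1-b)/b})$ brackets $\{h:l\le h\le u\}$, with $l,u$ binary and $P_\omega(l(X)\ne u(X))\le\delta$.*

*(b) There are countably many questions. In every state, the $i$-th most frequent question has probability at most $Bi^{-1/(1-b)}$.*

Part (a) is the usual bracketing-entropy condition. Part (b) contains the Zipf model of Hutter (2021). Neither requires the distribution of questions to be known.

## 3 Private Diversion and the Speed of Learning

If only the number of records mattered, a gap of $K^{-b}$ and a posting rate equal to the gap would give $\dot K=K^{-b}$. The gap would then fall as $t^{-b/(1+b)}$. We show that the true rate can be faster or slower than this.

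### 3.1 When the distribution of questions is known

Define $g(u)=u(1-\ln u)$ on $[0,1]$, with $g(0)=0$. This function is increasing and concave. The first result does not use Assumption 1.

**Proposition 1 (Diversion with known demand).** *Suppose there are $M<\infty$ answers and the distribution of $X$ does not depend on $\omega$. Suppose $r_t(x,y)\ge\kappa>0$ whenever $y$ is not the best guess. Then, for every prior and all $T,n\ge1$,*

$$
\epsilon_T\le6\epsilon_n^*+\frac4{\kappa T}\sum_{j=0}^{n-1}\big[g(\epsilon_j^*)+\epsilon_j^*\ln M\big]. \tag{3}
$$

*In particular, $\epsilon_n^*=O(n^{-b})$ implies $\epsilon_T=O((\ln T/T)^b)$. If $\epsilon_n^*=n^{-b+o(1)}$, then $\epsilon_T=T^{-b+o(1)}$.*

The recording condition holds for the best guess with $\kappa=\rho$, and for sharpness $k$ with $\kappa=\rho\underline w2^{-k}$. Under these conditions, a fall in posted volume does not indicate a lower exponent of learning. Any loss in the exponent must come from concealing what people ask.

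### 3.2 When the distribution of questions is unknown

Let

$$
\gamma_k=\frac1{1/b+k-1}.
$$

**Proposition 2 (Sharpness and the learning exponent).**

*(a) Under Assumption 1, suppose $r_t(x,y)\ge\rho\underline w(1-p_t(y\mid x))^k$ for all $t,x,y$, as holds for every decoder of sharpness $k$. Then*

$$
\epsilon_t\le C\left(\frac{\ln(2+\rho t)}{1+\rho t}\right)^{\gamma_k}.
$$

*(b) There is a binary-answer domain $\mathcal D_b$ that satisfies Assumption 1 and has $\epsilon_n^*\asymp(1+n)^{-b}$. In this domain, for every $k\ge1$ and every decoder of sharpness $k$, without logging,*

$$
\epsilon_t\ge\frac{c\,(1+\rho t)^{-\gamma_k}}{\ln^2(2+\rho t)}.
$$

*(c) In $\mathcal D_b$, the best-guess decoder without logging gives $\epsilon_t=\epsilon_0>0$ for all $t$, although $K_t=\rho\epsilon_0t$.*

The help desk illustrates the mechanism. Suppose a share $\theta$ of questions are exceptions that the AI cannot yet recognize. A calibrated try fails on an exception with probability $1-\theta$ and on an ordinary case with probability $\theta$. The two kinds therefore enter the archive in equal expected numbers, however small $\theta$ is.

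With $k$ tries, ordinary cases become scarcer than exceptions by a factor of order $\theta^{k-1}$. This imbalance worsens as the AI improves. Under the best guess, ordinary cases never enter at all.

**Corollary 1 (Better answers, more failures).** *Let $k'>k\ge1$ be integers. At any given posterior, $k'$ tries fail weakly less often than $k$ tries on every problem. Yet in $\mathcal D_b$ without logging, the ratio of the failure rate under $k'$ tries to that under $k$ tries is $t^{\gamma_k-\gamma_{k'}+o(1)}\to\infty$.*

For $b=1/2$, one, two, and three tries give exponents $1/2$, $1/3$, and $1/4$. A user who can retry for free has every reason to do so, since the cost falls on later users.

Part (a) rests on the following lemma. It says that the posterior cannot remain both inaccurate and stable while surprising answers are being recorded. Define

$$
\Phi_t=\mathbb E\,g\big(1-\max_y p_t(y\mid X)\big).
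$$

**Lemma 2 (Progress over a block).** *Maintain Assumption 1. Let $\delta,\kappa\in(0,1]$, and suppose that $r_s(x,y)\ge\kappa(1-p_s(y\mid x))$ whenever $1-p_s(y\mid x)\ge\delta/2$. Then, for all $t$ and all integers $\ell\ge1/\kappa$,*

$$
\epsilon_t\le\delta+43(2A+4)(\kappa\ell)^{-b}+10(\Phi_t-\Phi_{t+\ell}).
$$

## 4 Depreciation and Contributor Exit

Suppose the platform serves a continuum of independent copies of the domain, called topics. In each period, each topic becomes obsolete with probability $\lambda\in(0,1)$. This event is public, the topic's state is redrawn, and its archive starts again. Given $\rho$, the stationary flow of failures is

$$
\bar f(\rho)=\sum_{t\ge0}\lambda(1-\lambda)^tf_t(\rho).
$$

All topics share one contributor pool, which thins when there are few questions to answer. We summarize posting, matching, and participation by a continuous nondecreasing function $R:(0,1]\to(0,1]$ satisfying

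$$
cf^\xi\le R(f)\le Cf^\xi,\qquad\xi\ge0. \tag{4}
$$

Appendix C derives such a function, for any $\xi>0$, from the within-period equilibrium of Sun (2026) at a fixed answering cutoff. A *steady state* is a value $\rho\in(0,1]$ with $\rho=R(\bar f(\rho))$.

**Proposition 3 (The two margins in steady state).** *Maintain Assumption 1 and (4). Suppose the decoder has sharpness $k$ and there is no logging. With $\gamma$ given by (1), every steady state satisfies $\bar f\le\lambda^{\gamma-o(1)}$ as $\lambda\to0$. In $\mathcal D_b$, a unique steady state exists and $\bar f=\lambda^{\gamma+o(1)}$.*

The two margins interact in equilibrium, since fewer failures mean fewer contributors. Their worst-case effects nevertheless add in $1/\gamma$. Each term corresponds to a separate primitive and can be changed while the others are held fixed.

## 5 Logging and Rewards

### 5.1 Which solutions to log

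Records impose costs in privacy and contributor time. At a fixed $\rho$, we evaluate a policy at horizon $T$ by

$$
\mathcal L_T=\epsilon_T+K_T/T,
$$

the gap plus the expected share of problems disclosed. Any other fixed positive weight on disclosure changes only the constants below.

Under *first-try logging*, the AI draws one additional answer from its posterior. A privately solved problem is logged if that draw is wrong. The user still receives the decoder's answer. An AI that already takes independent tries can instead log the successes that needed more than one try.

**Proposition 4 (First-try logging has the optimal order).** *Fix $\rho$, on which the constants may depend.*

*(a) Under Assumption 1, first-try logging with the best guess or any decoder of finite sharpness makes each of $\epsilon_T$, $f_T$, and $\mathcal L_T$ at most $C(\ln T/T)^b$ for $T\ge2$.*

*(b) For every large $T$, there is a binary-answer domain satisfying Assumption 1 with $A=16$ in which every selection of records has $\mathcal L_T\ge c(\ln T/T)^b$. This holds even for a curator who sees $\omega$ and all $T$ solved problems before choosing which to publish.*

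*(c) In $\mathcal D_b$ with the best guess, any deterministic schedule of uniform logging rates gives $\mathcal L_T\ge cT^{-b/(1+b)}$. The same holds if the AI instead withholds answers uniformly at random.*

For any $A\ge16$, the minimax loss over domains satisfying Assumption 1 is thus of exact order $(\ln T/T)^b$. The rule that attains it needs no knowledge of $b$ or $T$, and its disclosure rate tends to zero. Part (c) shows that content-blind instruments, such as a single conversion rate, can fall polynomially short.

### 5.2 Limits of logging

Logging can only publish answers that the AI finds. It cannot replace contributors on questions whose answers are hard to guess.

**Proposition 5 (Logging and contributor exit).** *Maintain (4) and let $\lambda\to0$.*

*(a) Under Assumption 1 and first-try logging, with the best guess or any decoder of finite sharpness, every steady state satisfies $\bar f\le\lambda^{1/(1/b+\xi)-o(1)}$.*

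*(b) There is a domain satisfying Assumption 1 in which, with $k$ independent tries, every steady state satisfies $\bar f\ge c\lambda^{1/(1/b+\xi)}$. This holds under first-try logging and even when every private solution is logged.*

Rewards that keep $\rho$ bounded away from zero set $\xi=0$. By Proposition 3, they leave the term $k-1$ in place. Logging removes that term and leaves $\xi$. In the worst case, neither instrument substitutes for the other.

## 6 Discussion

The two margins and the contrast between logging and rewards come from Sun (2026). We replace his assumed private-resolution function with one derived from the contents of the archive. Acemoglu, Kong, and Ozdaglar (2026) study knowledge collapse through reduced human effort and the benefits of garbling AI advice. Taitler and Ben-Porat (2025) show that withholding answers can raise welfare when accuracy depends on a scalar data stock. Our slowdown occurs at fixed human effort and can be removed without withholding answers. Gans (2024) argues that AI can redirect human contributors toward costlier contributions. Proposition 1 gives a separate, statistical reason why diversion can be benign. The stall in Proposition 2(c) resembles an informational cascade (Bikhchandani, Hirshleifer, and Welch 1992).

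The closest mathematical work concerns learning from counterexamples. Littlestone (1988), Angluin and Dohrn (2017), and Braverman et al. (2026) bound the number of counterexamples using the size or Littlestone dimension of a hypothesis class. Głuch and Urbanke (2021) show that $O(d\,\mathrm{polylog}(1/\epsilon))$ random counterexamples suffice for binary classes of VC dimension $d$. Their specially designed learner sometimes deploys an altered classifier to obtain examples that it already classifies correctly. We take the Bayesian AI as given and determine, with matching exponents, how its decoder governs power-law learning in calendar time.

Several ingredients have earlier sources. Keeping an example with probability one minus its predicted probability is the rule used in FilterBoost (Bradley and Schapire 2007) and local case-control sampling (Fithian and Hastie 2014). Lemma 2 draws on the idea of boosting by filtering (Freund 1995), although the AI here performs only Bayesian updating. Proposition 1 uses the link between prediction error and information gain developed by Haussler, Kearns, and Schapire (1994). To our knowledge, the exponent (1), the comparison (3), and the exact minimax order in Proposition 4 are new.

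The results have limits. We assume a correctly specified posterior, reliable verification, and a resolution probability common to all questions. The contributor side omits the dependence of answering costs and outside options on the archive. Apart from Proposition 1, the rates are worst-case guarantees, and a particular domain may learn faster. We match logarithmic factors only in Proposition 4, where the hardest domain depends on the horizon.

## References

Acemoglu, D., D. Kong, and A. Ozdaglar. 2026. "AI, Human Cognition and Knowledge Collapse." NBER Working Paper 34910.

Angluin, D., and T. Dohrn. 2017. "The Power of Random Counterexamples." *Algorithmic Learning Theory*.

Bikhchandani, S., D. Hirshleifer, and I. Welch. 1992. "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades." *Journal of Political Economy* 100.

Bradley, J. K., and R. E. Schapire. 2007. "FilterBoost: Regression and Classification on Large Datasets." *Advances in Neural Information Processing Systems* 20.

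Braverman, M., R. Livni, Y. Mansour, S. Moran, and K. Nissim. 2026. "Learning from Equivalence Queries, Revisited." arXiv:2604.04535.

Fithian, W., and T. Hastie. 2014. "Local Case-Control Sampling: Efficient Subsampling in Imbalanced Data Sets." *Annals of Statistics* 42.

Freund, Y. 1995. "Boosting a Weak Learning Algorithm by Majority." *Information and Computation* 121.

Gans, J. S. 2024. "Will User-Contributed AI Training Data Eat Its Own Tail?" *Economics Letters*.

Głuch, G., and R. Urbanke. 2021. "Adversarial Robustness: What Fools You Makes You Stronger." arXiv:2102.05475.

Haussler, D., M. Kearns, and R. E. Schapire. 1994. "Bounds on the Sample Complexity of Bayesian Learning Using Information Theory and the VC Dimension." *Machine Learning* 14.

Hutter, M. 2021. "Learning Curve Theory." arXiv:2102.04074.

Littlestone, N. 1988. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm." *Machine Learning* 2.

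Sun, K.-K. 2026. "When AI Improves Answers but Slows Knowledge Creation: Matching and Dynamic Knowledge Creation in Digital Public Goods." arXiv:2604.00468.

Taitler, B., and O. Ben-Porat. 2025. "Selective Response Strategies for GenAI." arXiv:2502.00729.

## Appendix A Proofs

Write $\chi=b/(1-b)$, so that $1+\chi=1/(1-b)$ and $\gamma_k=\chi/(1+k\chi)$.

### A.1 Proof of Proposition 1

Let $V$ be an auxiliary sample of $n$ solved problems, independent of everything else given $\omega$. Let $h_V$ be the best predictor based on $V$. Its error is $\epsilon_n^*$.

*Total information.* The questions in $V$ are independent of $(\omega,\mathcal F_T)$. Hence $I(V;\mathcal F_T)$ is at most the entropy of the answers in $V$ given its questions. The chain rule and Fano's inequality give

$$
I(V;\mathcal F_T)\le\sum_{j<n}\big[g(\epsilon_j^*)+\epsilon_j^*\ln M\big], \tag{5}
$$

because the binary entropy of $u$ is at most $g(u)$.

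*Information in one period.* Condition on $\mathcal F_t$ and let $\hat y(x)$ be the best guess. Thin the observation in period $t+1$ as follows. Discard a record $(x,y)$ if $y=\hat y(x)$, and otherwise retain it with probability $\kappa/r_t(x,y)$. The resulting observation $O$ shows the new problem with probability $\kappa\mathbf 1\{y\ne\hat y(x)\}$.

Let $P$ be the conditional joint law of $(V,O)$, and let $Q$ be the product of its marginals. Let $E$ be the event that $O$ shows a problem on which $h_V$ is wrong. Put

$$
\bar u=\Pr(Y\ne\hat y(X)\mid\mathcal F_t),\qquad
d(x)=\Pr(h_V(X)\ne Y\mid X=x,\mathcal F_t),
$$

and let $\bar d$ be the average of $d(x)$ over questions. Then $P(E)\le\kappa\bar d$.

Since $X$ is independent of $(V,\mathcal F_t)$, every $y\ne\hat y(x)$ satisfies

$$
\Pr(h_V(x)=y\mid\mathcal F_t)\le p_t(y\mid x)+d(x)\le\tfrac12+d(x).
$$

It follows that $Q(E)\ge\kappa(\bar u/2-\bar d)$. Apply the Donsker–Varadhan inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\psi-\ln\mathbb E_Qe^\psi$ with $\psi=-(\ln2)\mathbf 1_E$. This gives

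$$
\mathrm{KL}(P\|Q)\ge\tfrac12Q(E)-P(E)\ge\tfrac\kappa4(\bar u-6\bar d).
$$

Thinning cannot increase information. Taking expectations, we obtain $I(V;\mathcal F_{t+1}\mid\mathcal F_t)\ge\kappa(\epsilon_t-6\epsilon_n^*)/4$.

*Conclusion.* Sum over $t<T$ and use $\epsilon_t\ge\epsilon_T$ and (5) to get (3). If $\epsilon_j^*=O(j^{-b})$, the sum in (3) is $O(n^{1-b}\ln n)$, and we take $n=\lceil T/\ln T\rceil$. The last claim follows by applying this to every exponent below $b$ and using $\epsilon_T\ge\epsilon_T^*$. ∎

### A.2 Proof of Lemma 2

Let $t'=t+\ell$, and define

$$
v_s(x,y)=(1-p_s(y\mid x))\,\mathbf 1\{1-p_s(y\mid x)\ge\delta/2\},\qquad
v=\min_{t\le s\le t'}v_s .
$$

*A screening inside the archive.* We can generate each period $s+1\in\{t+1,\dots,t'\}$ as follows. Toss an independent coin with heads probability $\kappa$. On heads, keep the arriving problem $z$ with probability $v_s(z)$. Record every kept problem, and record enough of the others to make the total recording probability $r_s(z)$. This is possible because $\kappa v_s\le r_s$.

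Conditional on the coins, the heads periods form a screening. Let $L$ be its list, put $m=\lceil\kappa\ell/2\rceil$, and let $h=\mathcal A_m(L)$. By Chebyshev's inequality, there are fewer than $m$ heads with probability at most $4/(\kappa\ell)$. Assumption 1 therefore gives

$$
\mathbb E\big[v(Z)\mathbf 1\{h(X)\ne Y\}\big]\le Am^{-b}+\frac4{\kappa\ell}\le(2A+4)(\kappa\ell)^{-b}. \tag{6}
$$

Given the public history, the records in the block are kept independently, with probabilities $\kappa v_s(z)/r_s(z)$. These probabilities are public, so $L$ is independent of $(\omega,Z)$ given $\mathcal F_{t'}$. Write $q_s(y)=p_s(y\mid X)$. The left side of (6) then equals $\mathbb E J$, where

$$
J=\sum_{y\ne h(X)}q_{t'}(y)\,v(X,y).
$$

*If uncertainty persists, $J$ is large.* Let $\mathcal G_s=\sigma(\mathcal F_s,X)$. Each $q_s(y)$ is a $\mathcal G_s$-martingale, so $u_s=1-\max_yq_s(y)$ is a supermartingale. Condition on $\mathcal G_t$, write $u=u_t$, and suppose $u\ge\delta$.

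Let $\tau$ be the first $s\in[t,t']$ with $u_s\le u/2$, and set $\tau=\infty$ if there is none. On $\{\tau=\infty\}$, every answer satisfies $1-q_s(y)>u/2\ge\delta/2$ throughout the block. Thus $v(X,y)=\min_s(1-q_s(y))>u/2$ for every $y$.

If $u\ge1/8$, then on this event $J\ge(u/2)u_{t'}\ge u/32$.

If $u<1/8$, let $\hat y$ be the mode at time $t$. The nonnegative martingale $1-q_s(\hat y)$ starts at $u$. By Doob's maximal inequality, it reaches $1/2$ with probability at most $2u<1/4$. Suppose it does not, and that $\tau=\infty$. Then $v(X,y)\ge1/2$ for all $y\ne\hat y$, and there are two cases:

- If $h(X)=\hat y$, then $J\ge(1-q_{t'}(\hat y))/2\ge u/4$.
- If $h(X)\ne\hat y$, then $J\ge q_{t'}(\hat y)v(X,\hat y)\ge u/4$.

For every $u\ge\delta$, we conclude that

$$
\mathbb E[J\mid\mathcal G_t]\ge\frac u{32}\Big(\frac34-\Pr(\tau<\infty\mid\mathcal G_t)\Big). \tag{7}
$$

*If uncertainty halves, $\Phi$ falls.* Since $g$ is increasing and concave, $g(u_s)$ is a supermartingale. For $a\in[0,1]$,

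$$
g(u)+g'(u)(a-u)-g(a)=u-a+a\ln(a/u).
$$

This quantity is nonnegative. For $a\le u/2$, it is at least $u(1-\ln2)/2\ge u/7$. Substitute $a=u_{\tau\wedge t'}$. Optional stopping for $u_s$ and $g(u_s)$, together with $g'(u)\ge0$, gives

$$
g(u)-\mathbb E[g(u_{t'})\mid\mathcal G_t]\ge\frac u7\Pr(\tau<\infty\mid\mathcal G_t). \tag{8}
$$

*Conclusion.* Combining (7) and (8),

$$
u\le\delta+43\,\mathbb E[J\mid\mathcal G_t]+10\big(g(u)-\mathbb E[g(u_{t'})\mid\mathcal G_t]\big).
$$

This also holds when $u<\delta$, since the last two terms are nonnegative. Take expectations and apply (6). ∎

### A.3 Proof of Proposition 2 and Corollary 1

*Upper bound.* Suppose $\epsilon_t\le a=2^{-j}$. Apply Lemma 2 with

$$
\delta=a/8,\qquad\kappa=\rho\underline w(a/16)^{k-1},\qquad\ell=\lceil C_0a^{-1/b}/\kappa\rceil,
$$

where $C_0\ge1$ satisfies $43(2A+4)C_0^{-b}\le1/8$. Every block that starts with gap above $a/2$ lowers $\Phi$ by at least $a/40$. By Jensen's inequality, $0\le\Phi_t\le g(a)\le a(1+j)$. The gap therefore falls to $a/2$ within $40(1+j)$ blocks, each of length at most $C2^{j/\gamma_k}/\rho$.

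Summing over $j$, the gap is at most $2^{-n}$ after $Cn2^{n/\gamma_k}/\rho$ periods. Choosing the largest $n$ for which this time is at most $t$ proves (a).

*The domain $\mathcal D_b$.* Questions are pairs $(j,\zeta)$, where $j$ is a cluster and $\zeta\in[0,1]$. The state consists of independent uniform points $\zeta_j^*$. Cluster $j$ has probability $a_j$. Within it, the problem is:

- *ordinary* with probability $1-\theta_j$, with question $(j,\zeta_j^*)$ and answer $0$;
- an *exception* with probability $\theta_j$, with $\zeta$ uniform and answer $1$.

There are two families of clusters, indexed by $i\ge1$:

$$
a_{(1,i)}=c_1i^{-1-\chi},\quad\theta_{(1,i)}=\tfrac13;\qquad
a_{(2,i)}=\frac{c_2}{i\ln^2(i+1)},\quad\theta_{(2,i)}=\tfrac13i^{-\chi}.
$$

The constants give each family probability $1/2$.

*Assumption 1 holds.* The learner $\mathcal A_m$ answers $0$ throughout any cluster with $a_j\theta_j\le1/m$. In other clusters, it answers $0$ at a kept ordinary question and $1$ elsewhere. There it errs only on the ordinary question, and only if that question was never kept. By inequality (12) in Appendix B, its total weighted error is at most

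$$
\sum_j\min\{a_j\theta_j,1/m\}\le2\sum_i\min\{Ci^{-1-\chi},1/m\}\le Cm^{-b}.
$$

*An exact formula for the gap.* Call a cluster *revealed* once its ordinary problem has been recorded. Consider any rule whose recording probability depends only on the date, the posterior, and the answer. We claim that, given $\mathcal F_t$, the points $\zeta_j^*$ of unrevealed clusters are independent and uniform.

Suppose this holds at $t$. In an unrevealed cluster, the posterior probability of answer $1$ is then $\theta_j$, whatever the value of $\zeta$. Its ordinary problem is therefore recorded with a probability $r_{j,t}$ that does not depend on $\zeta_j^*$. The next observation either reveals one such point or has a likelihood that depends on none of them. This proves the claim by induction.

Revealed clusters are predicted perfectly, so

$$
\epsilon_t=\sum_ja_j\theta_j\prod_{s<t}\big(1-a_j(1-\theta_j)r_{j,s}\big)
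\ \ge\ \frac12\sum_{j:\ a_j\sum_{s<t}r_{j,s}\le1/2}a_j\theta_j . \tag{9}
$$

*Lower bounds.* Under full disclosure, $r_{j,s}=1$. The last sum in (9) includes the clusters $(1,i)$ with $i\ge C(1+t)^{1-b}$, which gives $\epsilon_t^*\ge c(1+t)^{-b}$. Assumption 1 supplies the matching upper bound.

Under sharpness $k$, $r_{j,s}\le\rho\bar w\theta_j^k$. The sum includes the clusters $(2,i)$ with $i\ge I=\lceil C(1+\rho t)^{1/(1+k\chi)}\rceil$. Those with $I\le i\le2I$ contribute at least $cI^{-\chi}/\ln^2(I+1)$. This proves (b).

Under the best guess, $r_{j,s}=0$. The gap is constant and $K_t=\rho\epsilon_0t$, which proves (c). Corollary 1 follows from (a), (b), and (2). ∎

### A.4 Proof of Proposition 3

*Upper bound.* Fix $0<\gamma'<\gamma_k$. Proposition 2(a) and (2) give $f_t\le C(\rho(1+t))^{-\gamma'}$. Since $\gamma'<1$, splitting the sum at $1+t=1/\lambda$ gives

$$
\sum_{t\ge0}\lambda(1-\lambda)^t(1+t)^{-\gamma'}\le C\lambda^{\gamma'}.
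$$

Thus $\bar f\le C(\lambda/\rho)^{\gamma'}$. In a steady state, $\rho\ge c\bar f^{\,\xi}$, so $\bar f^{\,1/\gamma'+\xi}\le C\lambda$. Let $\gamma'\uparrow\gamma_k$.

*Existence and uniqueness in $\mathcal D_b$.* Failures occur only in unrevealed clusters. As in (9),

$$
f_t(\rho)=\sum_j\phi_j(1-\rho\psi_j)^t,
$$

where $0<\phi_j,\psi_j\le a_j$ do not depend on $\rho$. Hence $R(\bar f(\rho))$ is continuous, nonincreasing, and positive on $[0,1]$, with values at most one. It has exactly one fixed point, which is positive.

*Lower bound.* Fix $\gamma''>\gamma_k$. Proposition 2(b) and (2) give $f_t\ge c(1+\rho t)^{-\gamma''}$. The mean age of a topic is at most $1/\lambda$. By Jensen's inequality, $\bar f\ge c\min\{1,(\lambda/\rho)^{\gamma''}\}$. Using $\rho\le C\bar f^{\,\xi}$ gives $\bar f\ge c\lambda^{1/(1/\gamma''+\xi)}$. Let $\gamma''\downarrow\gamma_k$. ∎

### A.5 Proof of Proposition 4

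*Part (a).* Write $p=p_t(y\mid x)$, and let $w$ be the decoder's failure probability. First-try logging gives $r_t=\rho w+(1-w)(1-p)$. If the first of $k$ tries is used instead, $r_t=\rho w+(1-p)-w$, with $w=(1-p)^k$. In both cases,

$$
\rho(1-p)\le r_t\le w+(1-p). \tag{10}
$$

The first inequality allows us to apply Proposition 2(a) with $k=1$. This bounds $\epsilon_T$, and hence $f_T$. The second gives $K_T\le C\sum_{t<T}\epsilon_t$. Since $b<1$, this sum is $O(T^{1-b}\ln^bT)$.

*Part (c).* The best guess is always right on ordinary problems, which have probability at least $2/3$. Under either policy, they are recorded with a deterministic probability $\eta_s$ common to all clusters. Let $\bar\eta$ be its average over $s<T$.

Then $K_T/T\ge2\bar\eta/3$. The first family in (9) gives $\epsilon_T\ge c(1+\bar\eta T)^{-b}$. For every $\bar\eta$, at least one of these bounds is of order $T^{-b/(1+b)}$ or larger.

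*Part (b): the domain.* Put

$$
m_0=T/\ln T,\qquad\theta=m_0^{-b},\qquad d=\lceil m_0^{1-b}\rceil .
$$

There are $d$ clusters with $N$ items each, where $N$ will be taken large given $T$. The state consists of independent Bernoulli$(\theta)$ answers $\omega_{ji}$.

A question is a triple $(j,i,S)$, and its answer is $\omega_{ji}$. The cluster $j$ and item $i$ are independent and uniform. The *checklist* $S$ contains every item of cluster $j$ with answer $1$. It contains each other item of that cluster independently with probability $1/2$, independently of $i$.

*Assumption 1 holds.* For $m\le m_0$, always answer $0$. The error is $\theta\le m^{-b}$.

For $m>m_0$, eliminate an item once it is missing from a kept checklist of its cluster, or is itself kept with answer $0$. Answer $0$ on eliminated items and $1$ on all others. Errors occur only on surviving items with answer $0$.

Fix a cluster. Let $U_n$ be the mass of problems about those items after $n$ draws, under the measure $\min_{s\le n}v_s\,dP_\omega$, where an empty minimum is one. This sequence is nonincreasing, so it suffices to bound $\mathbb EU_m$.

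Condition on $\mathcal H_{n-1}$. For each item with answer $0$ that has survived $n-1$ draws, let $\nu_i$ be its mass under $\min_{s\le n}v_s\,dP_\omega$. Put $U=\sum\nu_i\le U_{n-1}$ and $\sigma^2=\sum\nu_i^2\le U/N$. Let $\Delta=\mathbb E[U-U_n\mid\mathcal H_{n-1}]$. Assume $U>0$, since (11) below is otherwise immediate.

Item $i$ is drawn and kept with probability at least $\nu_i$, so $\Delta\ge\sigma^2$. Also, some problem in the cluster is kept with probability at least $U$. A random checklist omits mass $U/2$ on average. By Hoeffding's inequality, it omits less than $U/4$ with probability at most $\exp(-U^2/(8\sigma^2))$. Therefore

$$
\Delta\ge\max\Big\{\sigma^2,\ \frac U4\big(U-e^{-U^2/(8\sigma^2)}\big)\Big\}.
$$

Set $\Lambda=4$ if $m\le\sqrt N$, and $\Lambda=16\ln(m+1)$ otherwise. In both cases,

$$
\Delta\ge U^2/\Lambda-m^{-2}. \tag{11}
$$

In the first case, this follows from $\sigma^2\le U/N$ and $(U/4)e^{-NU/8}\le1/N$. In the second, either $\sigma^2\ge U^2/\Lambda$ or the exponential is at most $e^{-\Lambda/8}\le m^{-2}$.

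The map $u\mapsto u-u^2/\Lambda$ is increasing and concave on $[0,1]$. Thus $\mu_n=\mathbb EU_n$ satisfies

$$
\mu_n\le\mu_{n-1}-\mu_{n-1}^2/\Lambda+m^{-2}.
$$

Suppose $\mu_m>2\Lambda/m$. Then $m^{-2}\le\mu_{n-1}^2/(2\Lambda)$ for every $n\le m$, so $1/\mu_n\ge1/\mu_{n-1}+1/(2\Lambda)$. Summing gives $\mu_m\le2\Lambda/m$, a contradiction.

The total weighted error is consequently at most $2\Lambda d/m$. For $m_0<m\le\sqrt N$, this is $8d/m\le16m^{-b}$. For $m>\sqrt N$, it is $32d\ln(m+1)/m$, which is at most $16m^{-b}$ once $N$ is large.

*No small archive suffices.* The curator publishes a set of dates $D\subset\{1,\dots,T\}$ and the corresponding problems $Z_D$. The best predictor is a fixed function $h(D,Z_D,x)\in\{0,1\}$. Let $(J,I,S)$ be a fresh question. Let $n_D$ count the problems of $Z_D$ in cluster $J$, and put $n_0=\lfloor\log_2((1-\theta)/\theta)\rfloor$.

For each *nonrandom* set $D$, define

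$$
G_D=\mathbf 1\{n_D<n_0\}\,\frac1N\sum_{i=1}^Nh\big(D,Z_D,(J,i,S)\big)(2\omega_{Ji}-1).
$$

Given $(Z_D,J,S)$, the answers $\omega_{Ji}$ are independent across $i$, because the likelihood factors over items. Each checklist multiplies an item's odds of answer $1$ by at most two. When $n_D<n_0$, any item not asked about in $Z_D$ thus has odds at most

$$
2^{n_D+1}\theta/(1-\theta)\le1.
$$

The conditional mean of $G_D$ is therefore at most $T/N$. Hoeffding's inequality and a union bound over the $2^T$ sets give, for any $\beta>0$,

$$
\mathbb E\max_DG_D^+\le T/N+\beta+2^Te^{-N\beta^2/2},
$$

uniformly in $h$. Let $\bar\omega=N^{-1}\sum_i\omega_{Ji}$. Choose $N$ large enough that

$$
\mathbb E\max_DG_D^++\mathbb E|\bar\omega-\theta|\le\theta/4 .
$$

Now let $D$ be the curator's choice. On $\{n_D<n_0\}$, the prediction error averaged over $I$ equals $\bar\omega-G_D$. Since $J$ is uniform and independent of the archive, $\mathbb En_D=K_T/d$. Markov's inequality gives

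$$
\epsilon_T\ge\theta\Pr(n_D<n_0)-\frac\theta4\ge\theta\Big(\frac34-\frac{K_T}{dn_0}\Big).
$$

So either $\epsilon_T\ge\theta/4$ or $K_T\ge dn_0/2$. For large $T$, $n_0\ge c\ln T$, and hence $dn_0/T\ge cm_0^{-b}$. In either case, $\mathcal L_T\ge c(\ln T/T)^b$. ∎

### A.6 Proof of Proposition 5

*Part (a).* By (10), Proposition 2(a) applies with exponent $b$ and constants independent of $\rho$. Repeat the upper-bound argument of Section A.4 with $b$ in place of $\gamma_k$.

*Part (b).* Let question $i\ge1$ have probability $a_i\propto i^{-1-\chi}$. Its answer is uniform on $\{1,\dots,2^i\}$, independently across questions. Lemma 1(b) gives Assumption 1.

Under either logging rule, the recording probability depends on an answer only through its posterior probability. By induction, as in Section A.3, the answers to unrecorded questions remain independent and uniform. The AI solves such a question with probability at most $k2^{-i}$. The question is therefore recorded in a given period with probability

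$$
\pi_i\le a_i(\rho+k2^{-i}).
$$

In the stationary distribution, question $i$ is unrecorded with probability $\lambda/(\lambda+(1-\lambda)\pi_i)$. This is at least $1/2$ when $\pi_i\le\lambda$, which holds for

$$
i\ge C\max\{(\rho/\lambda)^{1-b},\ \ln(2/\lambda)\}.
$$

The AI fails on an unrecorded question with probability at least $2^{-k}$. Summing $a_i$ over these questions gives

$$
\bar f\ge c\min\{(\lambda/\rho)^b,\ (\ln(2/\lambda))^{-\chi}\}.
$$

In a steady state, $\rho\le C\bar f^{\,\xi}$. Hence either $\bar f^{\,1+b\xi}\ge c\lambda^b$ or $\bar f\ge c(\ln(2/\lambda))^{-\chi}$. For small $\lambda$, each implies the claim. ∎

## Appendix B Proof of Lemma 1

Condition on $\omega$, and write $v=\min_{s\le n}v_s$.

*Frequent questions.* If a problem $z$ has probability $a$, then

$$
n\,\mathbb E\big[a\,v(z)\mathbf 1\{z\text{ is never kept}\}\big]
\le\mathbb E\sum_{s\le n}a\,v_s(z)\mathbf 1\{z\text{ is not kept before }s\}\le1. \tag{12}
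$$

The middle expression is the probability that $z$ is ever kept. Under (b), the learner that memorizes kept answers therefore has weighted error at most

$$
\sum_i\min\{Bi^{-1/(1-b)},1/m\}\le Cm^{-b}.
$$

*Brackets.* Under (a), let the learner return any $h\in H$ consistent with the kept problems. Take a cover by brackets with $\delta=m^{-b}$. For each bracket, let $E$ be the set of problems with $l(x)=u(x)\ne y$. Since $e^a(1-a)\le1$, the process

$$
\exp\Big(\sum_{s\le j}\int_Ev_s\,dP_\omega\Big)\,\mathbf 1\{\text{no problem in }E\text{ is kept through draw }j\}
$$

is a supermartingale starting at one.

Let $\hat E$ be the set associated with a bracket containing $h$. No kept problem lies in $\hat E$. Summing the supermartingales over all brackets gives

$$
\mathbb E\exp\Big(n\int_{\hat E}v\,dP_\omega\Big)\le\exp(Bm^{1-b}).
$$

By Jensen's inequality, $\mathbb E\int_{\hat E}v\,dP_\omega\le Bm^{-b}$. The errors of $h$ outside $\hat E$ have probability at most $\delta$. Assumption 1 thus holds with $A=B+1$. ∎

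## Appendix C A Contributor Pool with Elasticity $\xi$

We use the within-period equilibrium of Sun (2026), with one query type and an answering cutoff fixed at one. Fix $\xi>0$ and a failure flow $f\in(0,1]$.

Ability $\alpha$ is uniform on $[0,1]$. Answering costs have distribution function $\alpha c$ for $c\in[0,1]$, with the remaining mass above the cutoff. A matched contributor thus answers with probability $\alpha$ and expects surplus $\alpha/2$. The outside option is $\alpha^{1+2/\xi}/2$. Posting costs are uniform on $[0,1]$, and a public answer is worth one.

If posted questions are resolved with probability $\sigma$, a share $\sigma$ of failures is posted. Posted flow is $Q=f\sigma$. With contributor mass $N$, each contributor is matched with probability $\nu=\min\{1,Q/N\}$. An agent contributes when $\nu\alpha/2\ge\alpha^{1+2/\xi}/2$. The pool is therefore the interval $[0,N]$ with $N=\nu^{\xi/2}$, and the ablest agents leave first.

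The pool answers at average rate $N/2$, so $\sigma\le N/2$ and $Q<N$ in any equilibrium with positive posting. Every posted question is then matched, giving $\sigma=N/2$ and $\nu=f/2$. The unique such equilibrium has $N=(f/2)^{\xi/2}$. A failed problem is posted and resolved with probability

$$
R(f)=\sigma^2=\tfrac14(f/2)^\xi,
$$

which satisfies (4).
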